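# Feature Selection Thresholds of DCA for $\ell_{p,0}$ Regularization in Gaussian Optimal Scoring with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_{p,0}$ penalty does not depend on $p$, but the DC algorithms (DCA) that Phan and Le Thi derive from it do. They favor $p=1$, which gives the closest approximation and separable subproblems. We determine the statistical cost of taking $p<2$ in a Gaussian model with $C\to\infty$ balanced classes, $d$ independent features and random class means. The algorithms start at zero and are tuned over a fixed grid of polynomial size, with $\alpha\ge1$ and with $\lambda$ (and, for one variant, the tolerance) at least inverse polynomial.

For $1<p<2$ and $d$ superpolynomial but subexponential in the sample size, we find a sharp threshold. Below it, no iterate contains a relevant feature. Above it, under a sparsity condition, the reweighted scheme selects exactly the relevant features. For $p=1$ we find the threshold up to a constant factor, and exactly when the tolerance and the grid size are fixed. With ten observations per class, the $\ell_{1,0}$ schemes can classify at chance level although their approximate problem is exact and the reweighted $\ell_{2,0}$ scheme finds its global solution in two iterations.

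*Keywords:* Group variable selection, $\ell_{p,0}$ regularization, DCA, Optimal scoring, Lower bound, Sharp threshold

## 1. Introduction

Selecting variables in groups allows weak evidence from many coefficients to be pooled. In optimal scoring (Hastie et al., 1994) with $C$ classes, each feature has one coefficient in each of $L=C-1$ discriminant vectors, and these form a row $W_j$ of a matrix $W\in\mathbb R^{d\times L}$. Phan & Le Thi (2019) select features by minimizing

$$\Phi_0(W)=\tfrac12\|Z-XW\|_F^2+\lambda\,\#\{j:\|W_j\|_p\ne0\},\tag{1}$$

where $X$ is the normalized data matrix and $Z$ contains the class scores. They replace (1) by its Capped-$\ell_1$ approximation

$$\Phi(W)=\tfrac12\|Z-XW\|_F^2+\lambda\sum_{j=1}^d\min\{1,\alpha\|W_j\|_p\},\tag{2}$$

prove that the two problems are equivalent for large $\alpha$, and give two schemes, DCA1 and DCA2, for (2). They single out $p=1$: the approximation is then closest to (1), and each subproblem splits into $L$ independent problems. We ask how far these advantages carry over to the features that the algorithms select.

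Existing comparisons of row norms mainly concern convex estimators. Sharp support recovery thresholds in multivariate regression are known for the $\ell_2$ row norm (Obozinski et al., 2011) and, with two tasks, for the $\ell_\infty$ row norm (Negahban & Wainwright, 2011). The closest work is Kolar et al. (2011). They compare the $\ell_1$, $\ell_2$ and $\ell_\infty$ row penalties in a normal means model, where each estimator is an explicit thresholding rule, and their bounds favor $\ell_2$ for dense rows and $\ell_1$ for sparse rows. In classification, Gaynanova & Kolar (2015) prove selection consistency with the $\ell_2$ row norm. Abramovich & Pensky (2019) show that many classes make selection easier, and Moryoussef & Kipnis (2026) give limits for multiclass classification with rare features.

These results do not limit DCA, whose first iterate is the convex estimator and whose later iterates can improve on it (Zhang, 2013). Zhang et al. (2017) prove lower bounds for nonconvex local search, but for prediction error, with coordinate-separable penalties and a specially constructed design.

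The paper makes the following contributions, for the model and the families of runs defined in Section 2.

Firstly, we prove a lower bound for whole trajectories (Theorems 1 and 2). Below an explicit signal level, no relevant feature enters any iterate. Theorem 1 also allows other concave penalties, continuation, restarts and changes of the score matrix, subject to bounds on the number of rounds and of reweighted rows.

Secondly, we show that this level is attained when the relevant features are few enough (Theorem 3). The threshold is sharp for $1<p<2$. For $p=1$ it is sharp up to a constant factor, and exactly so under early stopping on a small grid. With a fixed class size and signal strength, the outcome is as follows (Corollary 1).

| Row norm | Number of features that can be handled |
|---|---|
| $p=1$ | at most $C^{O(1)}$ |
| $1<p<2$ | $\exp((\text{const}+o(1))\,C^{2-2/p})$, with an explicit constant |
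| $p=2$ | any $d=\exp(o(C))$ |

Finally, we give an example in which the failure is due to the algorithm alone (Theorem 4). Problem (2) is exact and has the correct global solution for every $p\in[1,2]$. DCA2 with $p=2$ finds it, whereas both schemes with $p=1$ miss every relevant feature.

In this model, therefore, the closest approximation gives the weakest selector. Compared with the works above, the results cover the intermediate norms, designs with $d\gg n$, and all the nonconvex iterations.

Section 2 describes the model and the algorithms. Sections 3 and 4 prove the lower and upper bounds. Section 5 presents the example and Section 6 concludes.

Throughout, $p\in[1,2]$ is fixed, $q=p/(p-1)\in[2,\infty]$, and $B_q$ is the unit $\ell_q$ ball. Distances are Euclidean, and "w.h.p." means with probability tending to one. We write $g$ for a standard Gaussian vector and put $c_q=\mathbb E|g_1|^q$. We use two standard facts.

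**(G1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)-\mathbb Ef(g)\ge y)\le e^{-y^2/2}$ for $y\ge0$ (Boucheron et al., 2013). Hence, for $f\ge0$ and fixed $q<\infty$, $(\mathbb Ef^q)^{1/q}=\mathbb Ef+O(1)$.

**(G2)** Any seminorm of a centered Gaussian vector increases stochastically when the covariance increases in the semidefinite order (Anderson, 1955).

## 2. The classification model and the DCA schemes

### 2.1. The model

There are $C$ classes with $m\ge2$ observations each, so $n=mC$. A set $S$ of $k$ features is *relevant*, and the others are *noise*. If observation $i$ belongs to class $c$, its $j$-th feature is

$$\sqrt\kappa\,a_{cj}+\sqrt{1-\kappa}\,e_{ij}\quad(j\in S),\qquad e_{ij}\quad(j\notin S).$$

Here $\kappa\in(0,1)$, and all $a_{cj},e_{ij}$ are independent $N(0,1)$. The signal strength is measured by

$$\rho=1+(m-1)\kappa,\qquad\text{and we put}\quad v=\sqrt{\rho/n}\le C^{-1/2}.$$

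**Assumption 1.** *The parameters $m,\kappa,k,d$ depend on $C\to\infty$. For a fixed $A\ge2$ we have $n\le C^A$, $1\le k\le n\le d$ and $\log d=o(n)$.*

Let $\tilde x_j$ be the centered $j$-th data column divided by $\sqrt n$. The matrix $X$ has columns $x_j=\tilde x_j/\|\tilde x_j\|_2$, which lie in $H=\mathbf 1^\perp$. Let $Z=Y\Theta_0/\sqrt n$, where $Y$ is the class indicator matrix and $\Theta_0$ is any deterministic score matrix with $Z^TZ=I_L$ and $Z^T\mathbf 1=0$. Then (1) is problem (35) of Phan & Le Thi (2019).

The columns of $X$ are independent, and the noise columns are uniform on the unit sphere of $H$. For $j\in S$, the raw column has covariance $(1-\kappa)I+\kappa YY^T$. Thus $\tilde x_j$ is centered Gaussian with

$$\operatorname{Cov}\tilde x_j\preceq v^2I,\qquad \mathbb E\|\tilde x_j\|_2^2=1-v^2,\qquad Z^T\tilde x_j\sim N(0,v^2I_L).\tag{3}$$

By (G1), $\mathbb E\|\tilde x_j\|_2\in[1-v,1]$ for $C\ge4$, and

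$$\mathbb P\big(\big|\|\tilde x_j\|_2-1\big|>v(1+y)\big)\le2e^{-y^2/2}.\tag{4}$$

In particular, w.h.p.,

$$\max_{j\in S}\big|\|\tilde x_j\|_2-1\big|\le\omega:=3v\sqrt{\log n}=o(1).\tag{5}$$

Put $h=(c_qL)^{1/q}$ if $p>1$, and $h=\sqrt{2\log L}$ if $p=1$. The thresholds are

$$\rho_1=\frac{\log d}{\log L},\qquad \rho_p=\left(1+\frac{(2\log d)^{q/2}}{c_qL}\right)^{2/q}\quad(1<p<2).$$

For comparison we also set $\rho_2=\big(1+\sqrt{2(\log d)/L}\big)^2$, which will serve only as a sufficient level.

### 2.2. The two DCA schemes

Let $\mu=\lambda\alpha$. Both schemes solve problems of the form

$$\min_{W\in[-M,M]^{d\times L}}\ \tfrac12\|Z-XW\|_F^2+\sum_j\varphi_j(W_j).\tag{6}$$

**DCA1 and DCA2.** Set $W^0=0$. For $t=1,2,\dots$:

1. If $\|W_j^{t-1}\|_p\le1/\alpha$, set $\varphi_j(w)=\mu\|w\|_p$. Otherwise set $\varphi_j(w)=\mu(\|w\|_p-\langle u_j,w\rangle)$ in DCA1, and $\varphi_j=0$ in DCA2. Here $u_j$ is the gradient of $\|\cdot\|_p$ at $W_j^{t-1}$. For $p=1$ it is the sign vector, with $\operatorname{sgn}0=0$.
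2. Let $W^t$ be the solution of (6) nearest to $W^{t-1}$.
3. Stop if $\Phi(W^{t-1})-\Phi(W^t)\le\tau(1+\Phi(W^{t-1}))$.

Phan & Le Thi (2019) also start at zero, but specify neither a tie-breaking rule nor the outer stopping test. Step 3 is the relative-decrease test of their inner solvers. We allow $\tau=0$, which means no early stopping.

An *admissible family* is a deterministic list of at most $n^A$ runs with the same $p$, each having

$$\lambda\ge n^{-A},\qquad\alpha\ge1,\qquad 2\le M<\infty,\qquad\tau\ge0.$$

For DCA1 with $p>1$ we also require $\tau\ge n^{-A}$. The values used by Phan & Le Thi ($\lambda\ge0.002$, $\alpha=5$, $M=10^3$, $\tau=10^{-5}$) are admissible for large $n$. Our lower bounds hold for all runs of a family at once, so they cover any rule for choosing among the runs, including cross-validation.

### 2.3. The number of iterations

**Proposition 1.** *Let the columns of $X$ have norm at most one, and let $M>1/\alpha$.*

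*a) Each iterate has at most $L/(2\lambda)$ rows with $\|W_j^t\|_p>1/\alpha$.*

*b) If $\tau>0$, a run has at most $1+\tau^{-1}\log(1+L)$ iterations.*

*c) For any $\tau\ge0$, a run of DCA2, or of DCA1 with $p=1$, has at most $1+(1+L^2/\lambda)^2(1+L/\mu^2)$ iterations.*

*Proof.* Let $R_t=Z-XW^t$. Up to a constant, the objective of (6) majorizes $\Phi$ and agrees with it at $W^{t-1}$. Optimality of $W^t$ therefore gives

$$\Phi(W^{t-1})-\Phi(W^t)\ge\tfrac12\|R_t-R_{t-1}\|_F^2.$$

Hence $\Phi(W^t)\le\Phi(0)=L/2$ and $\sum_t\|R_t-R_{t-1}\|_F^2\le L$. This proves a). Every iteration except the last multiplies $1+\Phi$ by at most $e^{-\tau}$, which proves b).

For c), we attach to $W^t$ a set $\mathcal A_t$ of labels that determines the next subproblem. For DCA2, the labels are the $j$ with $\|W_j^t\|_p>1/\alpha$. For DCA1, they are the triples $(j,l,\sigma)$ with $\sigma=\pm1$, $\|W_j^t\|_1>1/\alpha$ and $\sigma W^t_{jl}>0$. By a), $|\mathcal A_t|\le P:=\lfloor L^2/(2\lambda)\rfloor$.

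Suppose a label enters at time $t$ and leaves at time $t'>t$.

- In DCA2, the row $W_j^t$ is nonzero and penalized, so $\|R_t^Tx_j\|_q\ge\mu$. The row $W_j^{t'}$ is unpenalized and interior to the box, so $R_{t'}^Tx_j=0$.
- In DCA1, moving $W_{jl}^t$ toward zero is feasible and lowers its penalty at rate at least $\mu$, so $\sigma(R_t^Tx_j)_l\ge\mu$. Moving $W_{jl}^{t'}$ in direction $\sigma$ is feasible and does not raise its penalty, so $\sigma(R_{t'}^Tx_j)_l\le0$.

In both cases $\|R_t-R_{t'}\|_F\ge\mu$.

Consider $w=2P+1$ consecutive iterations that all change the label set. Some label must enter and later leave during them, since otherwise there would be at most $P$ entries and $P$ departures. By the Cauchy–Schwarz inequality, these iterations contribute at least $\mu^2/w$ to $\sum_t\|R_t-R_{t-1}\|_F^2$. Thus $\mathcal A_t=\mathcal A_{t-1}$ for some $t\le w(1+Lw/\mu^2)$. Then $W^{t+1}=W^t$ and the run stops. ∎

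## 3. A lower bound for all iterates

### 3.1. A general class of schemes

We say that feature $j$ is *activated* once $W_j^t\neq0$ for some $t$.

**Definition 1.** An *$\ell_p$-scheme with $T$ rounds and budget $K$* computes $W^1,\dots,W^T$ as follows. In round $t$ it chooses a response $Z_t\in\mathbb R^{n\times L}$ with centered columns, numbers $\mu_t,M_t>0$ and finite convex penalties $\varphi_{t,j}$. It then takes a solution $W^t$ of the corresponding problem (6). For every $X$ with columns of norm at most one, we require:

1. The choices are measurable functions of the earlier iterates, the columns of the features already activated, and a random seed independent of $X$. The choice of $W^t$ may also depend on the solution set.
2. Every feature not yet activated has $\varphi_{t,j}=\mu_t\|\cdot\|_p$.
3. In each round, at most $K$ rows either have a different penalty or contain an entry of modulus $M_t$.

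For instance, one may linearize any increasing concave function of $\|W_j\|_p$ with finite positive slope at zero, provided the budget is respected. The definition is in the spirit of the zero-respecting algorithms of Carmon et al. (2020).

**Lemma 1.** *In (6), suppose $\varphi_j=\mu\|\cdot\|_p$ for $j\in J$. Let $W$ solve the problem restricted to matrices whose rows in $J$ vanish, and let $R=Z-XW$. If $\|R^Tx_j\|_q<\mu$ for all $j\in J$, then the restricted and full problems have the same solutions.*

*Proof.* Let $\Psi$ be the objective. Convexity of the loss and the optimality condition for $W$ give, for every feasible $U$,

$$\Psi(U)-\Psi(W)\ge\sum_{j\in J}\big(\mu\|U_j\|_p-\langle R^Tx_j,U_j\rangle\big).$$

The right side is positive unless $U_j=0$ for all $j\in J$. ∎

The next lemma shows that the noise features force $\mu_t$ to be large relative to any possible residual. For $Q\in\mathbb R^{n\times L}$, let $|Q|=\max_{\|z\|_2\le1}\|Q^Tz\|_q$. Let $\mathcal Q$ be the set of matrices with columns in $H$ and $|Q|=1$. Put

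$$D=\frac d{K+n^3},\qquad\gamma=\sqrt{2\log D}.$$

For $p=1$ set $\Gamma(Q)=\gamma$. For $p>1$ set

$$a(Q)=(\mathbb E\|Q^Tg\|_q^q)^{1/q},\qquad\Gamma(Q)=(a(Q)^q+\gamma^q)^{1/q}.$$

Each column of $Q$ has Euclidean norm at most $|Q|$, so $a(Q)\le h|Q|$.

**Lemma 2.** *Under Assumption 1, suppose $D\ge n$ and fix $\eta\in(0,1)$. Then w.h.p., for every $Q\in\mathcal Q$, more than $K$ noise features $i$ satisfy $\sqrt n\,\|Q^Tx_i\|_q\ge(1-\eta)\Gamma(Q)$.*

The proof is in Appendix A. For $p=1$ this is a form of the quotient property of Gaussian matrices (Wojtaszczyk, 2010). For $p>1$, the term $a(Q)$ is what makes the threshold exact when $\rho$ is bounded.

**Theorem 1.** *Under Assumption 1, suppose $D\ge n$ and fix $\varepsilon\in(0,1)$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, for large $C$, every $\ell_p$-scheme with $T$ rounds and budget $K$ and every $j\in S$ satisfy the following.*

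*a) If $p=1$, then*
$$\mathbb P(\mathcal E,\ j\text{ is activated})\le TL\,D^{-(1-\varepsilon)/\rho}.$$

*b) If $1<p<2$ and $h\sqrt\rho\le(1-\varepsilon)(h^q+\gamma^q)^{1/q}$, then*
$$\mathbb P(\mathcal E,\ j\text{ is activated})\le T\exp\big(-\varepsilon^2\min\{h,\gamma\}^2/32\big).$$

*Proof.* Let $\mathcal E$ be the event that (5) and the conclusion of Lemma 2 hold, with $\eta=\varepsilon/4$. We use a leave-one-out sequence, a device applied to iterative methods by Ma et al. (2020), among others.

Run the scheme with the same seed but with $x_j$ replaced by $0$. This auxiliary run never activates $j$. Its parameters $\mu_t$ and residuals $R_t$ are independent of $\tilde x_j$.

Suppose $\|R_t^Tx_j\|_q<\mu_t$ for all $t$. Then the true and auxiliary runs coincide, by induction on $t$. Indeed, equal histories lead to equal choices, and Lemma 1 with $J=\{j\}$ gives equal solution sets. Hence, if the true run activates $j$, there is a round $t$ with

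$$\|R_t^Tx_j\|_q\ge\mu_t.\tag{7}$$

For this round $R_t\ne0$, and we put $Q_t=R_t/|R_t|$. By the third requirement of Definition 1 and optimality, all but $K$ noise features satisfy $\|R_t^Tx_i\|_q\le\mu_t$. On $\mathcal E$, one of these also satisfies the inequality of Lemma 2 for $Q_t$. Therefore

$$\sqrt n\,\mu_t\ge(1-\eta)|R_t|\,\Gamma(Q_t).$$

Combining this with (5) and (7), we obtain for large $C$

$$\sqrt n\,\|Q_t^T\tilde x_j\|_q\ge(1-\varepsilon/2)\Gamma(Q_t).\tag{8}$$

Now fix $t$ and condition only on the auxiliary run. By (3) and (G2), the probability of (8) is at most

$$\mathbb P\big(\sqrt\rho\,\|Q_t^Tg\|_q\ge(1-\varepsilon/2)\Gamma(Q_t)\big).\tag{9}$$

If $p=1$, a union bound over the columns bounds (9) by

$$L\exp\big(-(1-\varepsilon/2)^2\gamma^2/(2\rho)\big)\le LD^{-(1-\varepsilon)/\rho}.$$

If $p>1$, multiply the hypothesis of b) by $a(Q_t)/h\le1$ to get $\sqrt\rho\,a(Q_t)\le(1-\varepsilon)\Gamma(Q_t)$. The function $\|Q_t^Tg\|_q$ is 1-Lipschitz with mean at most $a(Q_t)$. By (G1), (9) is at most $\exp(-\varepsilon^2\gamma^2/(8\rho))$. Moreover, $\gamma/\sqrt\rho\ge\gamma h/(h+\gamma)\ge\min\{h,\gamma\}/2$.

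Summing over $t\le T$ completes the proof. ∎

### 3.2. Consequences for DCA1 and DCA2

**Theorem 2.** *Under Assumption 1, consider an admissible family and fix $\varepsilon\in(0,1)$.*

*a) Let $1<p<2$ and $\log n=o(\log d)$. If $\rho\le(1-\varepsilon)\rho_p$, then w.h.p. no run activates a relevant feature.*

*b) Let $p=1$. There is $c_A>0$, depending only on $A$, such that the same conclusion holds if $\rho\le c_A\rho_1$.*

*c) Let $p=1$ and $\log n=o(\log d)$. Suppose there are $C^{o(1)}$ runs, all with $\tau\ge C^{-o(1)}$. If $\rho\le(1-\varepsilon)\rho_1$, then w.h.p. the runs together activate only $o(k)$ relevant features.*

*Proof.* Perform the runs one after another, and repeat the last subproblem if they finish early. By Proposition 1, this is an $\ell_p$-scheme with budget $K=n^{A+1}$, and $T,\ K+n^3\le n^B$ for some $B=B(A)$.

a) Here $\gamma^2\sim2\log d$, so $(h^q+\gamma^q)^{1/q}\sim h\sqrt{\rho_p}$. Theorem 1b) applies with $\varepsilon/3$ in place of $\varepsilon$. Since $\log(kT)=O(\log n)=o(\min\{h,\gamma\}^2)$, a union bound over $S$ gives the claim.

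b) Take $c_A=1/(2A(3B+6))$. Since $\log n\le2A\log L$ and $\rho\ge1$, we get $\log D\ge(2B+6)\rho\log n$. Theorem 1a), with $\varepsilon=1/2$, bounds the probability that some relevant feature is activated by $kTL\,n^{-B-3}+o(1)=o(1)$.

c) Proposition 1b) gives $T=L^{o(1)}$, and $\log D\sim\log d$. By Theorem 1a), the expected fraction of $S$ activated on $\mathcal E$ is at most

$$L^{\,1-(1-\varepsilon/2)/(1-\varepsilon)+o(1)}=o(1).$$

Markov's inequality finishes the proof. ∎

## 4. Attaining the threshold

Let $X_S$ consist of the relevant columns, and put $b_j=Z^Tx_j$. Let $\widehat W$ be the least squares solution with rows restricted to $S$. We follow the primal-dual witness method (Wainwright, 2009): we solve the problem on $S$ and then show that no noise feature enters.

**Lemma 3.** *Under Assumption 1, if $k\rho\log n=o(n)$, then w.h.p. $\|X_S^TX_S-I\|_{\rm op}=O(v\sqrt{k+\log n})=o(1)$.*

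*Proof.* For a unit vector $z\in\mathbb R^S$, the sum $\sum_jz_j\tilde x_j$ has the law of a single $\tilde x_j$. Apply (4), with $y^2=2(k\log9+\log n)$, on a $1/4$-net of the sphere with at most $9^k$ points. The operator norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. This gives the bound for the columns $\tilde x_j$, and (5) transfers it to $X_S$. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, let $\mu\ge0$ and $\delta>0$ be deterministic. Suppose that w.h.p. $\delta\le\operatorname{dist}(b_j,\mu B_q)\le3\delta$ for all $j\in S$. Then w.h.p. the unconstrained minimizer of*

$$\tfrac12\|Z-X_SW\|_F^2+\mu\sum_{j\in S}\|W_j\|_p\tag{10}$$

*satisfies $\|X_SW\|_F\le5\delta\sqrt k$, and $\|W_j\|_2\ge\delta/2$ for all $j\in S$.*

*Proof.* By Lemma 3 we may assume $X_S^TX_S\succeq I/2$. For $J\subseteq S$, let $U$ solve (10) using only the features in $J$, and let $\Delta_J=X_JU$. Optimality along the ray through $U$ gives

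$$\|\Delta_J\|_F^2=\sum_{j\in J}\big(\langle b_j,U_j\rangle-\mu\|U_j\|_p\big)\le3\delta\sqrt k\,\|U\|_F\le5\delta\sqrt k\,\|\Delta_J\|_F.$$

So $\|\Delta_J\|_F\le5\delta\sqrt k$ for every $J$.

The matrix $\Delta_{S\setminus j}$ is independent of $\tilde x_j$. By (3) and (G1), $\|\Delta_{S\setminus j}^T\tilde x_j\|_2\le\omega\|\Delta_{S\setminus j}\|_F$ with probability at least $1-n^{-2}$. Since $\omega\sqrt k\to0$, w.h.p. $\|\Delta_{S\setminus j}^Tx_j\|_2\le\delta/2$ for all $j\in S$.

Put $R=Z-\Delta_S$ and $R'=Z-\Delta_{S\setminus j}$. Then $R^Tx_j\in\mu B_q$, while $R'^Tx_j$ is at distance at least $\delta/2$ from this set. Hence $\|R-R'\|_F\ge\delta/2$. By duality, $R'$ and $R$ are the projections of $Z$ and $Z-x_jW_j^T$ onto the same convex set,

$$\{V:\|V^Tx_i\|_q\le\mu\text{ for all }i\in S\setminus j\}.$$

Projections are nonexpansive, so $\|W_j\|_2\ge\delta/2$. ∎

**Lemma 5.** *Under Assumption 1, let $R\in\mathbb R^{n\times L}$ be a function of $X_S$ with $\|R\|_{\rm op}\le1+o(1)$ w.h.p. If $p=1$, assume also $\log n=o(\log d)$. Then, for every fixed $\eta>0$, w.h.p.*

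$$\max_{j\notin S}\|R^Tx_j\|_q\le(1+\eta)\,h\sqrt{\rho_p/n}.$$

The proof is in Appendix B.

**Theorem 3.** *Under Assumption 1, let $p\in[1,2]$, $k\rho\log n=o(n)$ and $\rho\ge(1+\varepsilon)\rho_p$ for a fixed $\varepsilon>0$. If $p=1$, assume also $\log n=o(\log d)$. Take $\alpha=n$ and $M\ge2$. There is a deterministic $\lambda\ge n^{-3/2}$ such that, w.h.p.:*

*a) the common first iterate of DCA1 and DCA2 has row support exactly $S$;*

*b) every later iterate of DCA2 equals $\widehat W$, which also has row support $S$.*

*Proof.* Let $g\in\mathbb R^L$. The quantity $\mathbb E\operatorname{dist}(g,rB_q)$ is continuous in $r$, is at least $\sqrt{L-1}$ at $r=0$, and tends to zero as $r\to\infty$. Choose $r$ so that it equals $10\sqrt{\log n}$.

We claim that $r\ge(1-o(1))h$. For $q<\infty$, this follows from $\operatorname{dist}(g,rB_q)\ge\|g\|_q-r$, from $\mathbb E\|g\|_q=h-O(1)$, and from $\log n=o(h^2)$. For $q=\infty$, fix $\eta\in(0,1)$. W.h.p. at least $L^\eta$ coordinates of $g$ exceed $(1-\eta)h+1$. The expected distance to $(1-\eta)hB_\infty$ therefore exceeds $10\sqrt{\log n}$, which proves the claim.

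Set $\mu=vr$ and $\lambda=\mu/n$, so $\lambda\ge n^{-3/2}$ for large $C$. By (3) and (G1), w.h.p. every $j\in S$ satisfies

$$8v\sqrt{\log n}\le\operatorname{dist}(Z^T\tilde x_j,\mu B_q)\le12v\sqrt{\log n}.$$

Also $\|b_j-Z^T\tilde x_j\|_2\le\omega$, by (5) and $\|b_j\|_2\le1$. Thus Lemma 4 applies with $\delta=5v\sqrt{\log n}$.

The solution of (10) therefore has $\|W_j\|_p\ge\delta/2>1/\alpha$ for all $j\in S$, and $\|X_SW\|_F=o(1)$. In particular, it lies in the box and its residual has operator norm at most $1+o(1)$. Since

$$\mu\ge(1-o(1))\sqrt{1+\varepsilon}\;h\sqrt{\rho_p/n},$$

Lemmas 5 and 1 show that this solution, extended by zero, is $W^1$. This proves a).

The second subproblem of DCA2 has no penalty on $S$. By (3) and (5), w.h.p. $\|b_j\|_2=(1+o(1))v\sqrt L$ uniformly on $S$. Lemma 4, with penalty level $0$ and $\delta=v\sqrt L/2$, gives $\|\widehat W_j\|_p>1/\alpha$ on $S$. By Lemma 3, the columns of $\widehat W$ have norm at most $\sqrt2$, so $\widehat W$ lies in the box. Its residual is an orthogonal projection of $Z$ and has operator norm at most one. Lemmas 5 and 1 give $W^2=\widehat W$, after which the subproblem does not change. ∎

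Solving $\rho=\rho_p$ for $d$ gives the table in the introduction.

**Corollary 1.** *Under Assumption 1, let $m$, $\kappa$ and $\varepsilon\in(0,1)$ be fixed, and let $k=o(C/\log C)$. Say that selection fails if, for every admissible family, w.h.p. no relevant feature is activated. Say that it succeeds if some admissible run of DCA2 returns row support $S$ w.h.p.*

*a) For $p=1$, selection fails if $d\ge C^{\rho/c_A}$.*

*b) For $1<p<2$, put*
$$\Lambda_p=\tfrac12\big(c_q(\rho^{q/2}-1)\big)^{2/q}\,C^{2-2/p}.$$
*Selection succeeds if $\log d\le(1-\varepsilon)\Lambda_p$, and fails if $\log d\ge(1+\varepsilon)\Lambda_p$.*

*c) For $p=2$, selection succeeds throughout the range $\log d=o(C)$.*

## 5. An exact approximation on which the $\ell_{1,0}$ schemes fail

We now show that the lower bound can hold when (2) has the right global solution.

The optimal scoring classifier maps a standardized observation by $W^T$ and expresses the result in the eigenvectors of $Z^TXW$. It scales the coordinate with eigenvalue $\theta$ by $(\theta^2(1-\theta^2))^{-1/2}$, discards those with $\theta=0$, and chooses the nearest class centroid. Accuracy is measured on a new observation from a uniformly random class.

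**Theorem 4.** *Let $m=10$, $\kappa=1/2$, $k=\lfloor C^{1/3}\rfloor$, $d\ge C^{6/c_A}$ and $\log d=o(C)$. The following hold w.h.p.*

*a) For $\lambda=0.09$ and $\alpha=5$, the matrix $\widehat W$ is the unique global minimizer of (1), and of (2) for every $p\in[1,2]$.*

*b) With these parameters, $M\ge2$ and $\tau=0$, DCA2 with $p=2$ reaches $\widehat W$ at its second iteration. The resulting classifier has accuracy $1-o(1)$.*

*c) In any given admissible family with $p=1$, no run activates a relevant feature. Every classifier that uses only activated features has accuracy exactly $1/C$.*

*Proof.* Here $\rho=5.5\le c_A\rho_1$. Part c) follows from Theorem 2b), because the noise features of a new observation are independent of its class.

*Part b).* By (3) and (5), $\|b_j\|_2^2=0.55+o(1)$ uniformly on $S$. Let $W$ solve (10) with $p=2$ and $\mu\in\{0,0.45\}$. Optimality gives $\|b_j-(X_S^TX_SW)_j\|_2\le\mu$. Lemma 3 then gives $\|W\|_F=O(\sqrt k)$ and $\|(X_S^TX_S-I)W\|_F=O(vk)=o(1)$. Hence

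$$\|W_j-b_j\|_2\le\mu+o(1)\qquad(j\in S).\tag{11}$$

For $\mu=\lambda\alpha=0.45$, all row norms lie between $0.29>1/\alpha$ and $1.2<M$. With $G=\operatorname{diag}(\|W_j\|_2/\mu)$, the residual equals $(I+X_SGX_S^T)^{-1}Z$, so its operator norm is at most one. By Lemma 5, every noise feature has $\|R^Tx_j\|_2<0.33<\mu$. Lemma 1 identifies $W$ with $W^1$. The same bound holds for the residual of $\widehat W$, so $W^2=\widehat W$. By (11), the subproblem does not change afterwards.

Let $V$ be the $k\times L$ matrix with rows $b_j$. The net argument of Lemma 3, applied to the Gaussian vectors $Z^T\tilde x_j$, gives $VV^T=0.55I+o(1)$ in operator norm. Now

$$\widehat W_S=(X_S^TX_S)^{-1}V,\qquad Z^TX\widehat W=V^T(X_S^TX_S)^{-1}V.$$

The second matrix has $k$ nonzero eigenvalues, all $0.55+o(1)$, whose eigenvectors span the row space of $\widehat W_S$. Together with (5), this shows that the classifier's distance is a fixed multiple of the Euclidean distance on the raw relevant features, up to a factor $1+o(1)$.

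On $S$, a new observation differs from its own class centroid by a $N(0,0.55I_k)$ vector, and from each other centroid by a $N(0,1.55I_k)$ vector. By (G1), the error probability is at most $Ce^{-\Omega(k)}+o(1)=o(1)$. Markov's inequality gives the same conclusion conditionally on the training data, w.h.p.

*Part a).* Let $r(F)$ be the residual sum of squares of $Z$ on the features in $F$. For $F\subseteq S$, Lemma 3 and (11) give

$$r(F)-r(S)\ge(1-o(1))\sum_{j\in S\setminus F}\|\widehat W_j\|_2^2\ge0.5\,|S\setminus F|.$$

Fix also a nonempty set $J$ of noise features, and condition on $X_S$. The orthogonal complement of the columns of $X_F$ in $H$ has dimension $n'=n-1-|F|$. The projections of the columns of $X_J$ span a uniformly random subspace of it, of dimension $\min\{|J|,n'\}$. Let $\Pi$ be the projection onto this subspace, and let $R_F$ be the residual on $F$. Then

$$r(F)-r(F\cup J)=\|\Pi R_F\|_F^2,\qquad\mathbb E\|\Pi R_F\|_F^2\le|J|L/n'=(0.1+o(1))|J|.$$

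Since $\|R_F\|_{\rm op}\le1$, the quantity $\|\Pi R_F\|_F$ is a 1-Lipschitz function of a Haar matrix in $SO(n')$, for the Frobenius metric. Such a function exceeds its mean by $y$ with probability at most $e^{-(n'-2)y^2/24}$ (Meckes, 2019, Theorem 5.17). Take $y=0.05\sqrt{|J|}$. There are at most $2^kd^s$ pairs $(F,J)$ with $|J|=s$, and $k+\log d=o(n)$. So w.h.p. $r(F)-r(F\cup J)\le0.14|J|$ for all pairs.

Every $W$ with row support $F\cup J$, where $J$ may now be empty, therefore satisfies

$$\Phi_0(W)-\Phi_0(\widehat W)\ge(0.25-0.09)|S\setminus F|+(0.09-0.07)|J|.$$

As $X_S$ has full column rank, $\widehat W$ is the unique minimizer of (1).

For (2) we use a row version of the exactness argument of Soubies et al. (2017). The function $\Phi$ attains its infimum, since it is the minimum of finitely many partially penalized least squares objectives. Suppose a minimizer with residual $R$ has $0<\|W_j\|_p<1/\alpha$. Optimality gives $\|R^Tx_j\|_2\ge\|R^Tx_j\|_q=\mu$. Adding $R^Tx_j$ to $W_j$ lowers the loss by at least $\mu^2/2>\lambda$ and raises the penalty by at most $\lambda$, a contradiction. Thus $\Phi=\Phi_0$ at every minimizer of $\Phi$. Since $\Phi\le\Phi_0$ everywhere, such a minimizer also minimizes (1), and so equals $\widehat W$. ∎

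**Remark 1.** Far more computation does not help. In this example, suppose also that $\log n=o(\log d)$. Theorem 1a), with $\varepsilon=1/2$, shows that an $\ell_1$-scheme with polynomial budget and at most $d^{1/12}$ rounds w.h.p. activates no relevant feature.

## 6. Conclusion

We have determined when the $\ell_{p,0}$ schemes with $p<2$, started at zero, can find the relevant features in a Gaussian model with many classes. Exactness of the approximation does not pass to the computed solution. With a fixed class size, the separable choice $p=1$ reduces the number of features that can be handled from nearly exponential in $C$ to at most polynomial.

For $p=1$, the exact constant is proved only under the early stopping and grid conditions of Theorem 2c). Without them, our bounds differ by a constant factor. We have not treated $p>2$, correlated features or data-dependent starting points. The results are asymptotic and concern class means that vary across all classes, so they do not conflict with the experiments of Phan & Le Thi (2019), which use at most ten classes.

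## Appendix A. Proof of Lemma 2

Note that $\gamma\to\infty$ and $\gamma^2=o(n)$. Fix $Q\in\mathcal Q$ and write $N(z)=\|Q^Tz\|_q$. Choose a unit vector $e\in H$ with $N(e)=1$. When $q=\infty$, take $e$ to be a column of $Q$ of norm one.

A noise column has the law of $g/\|g\|_2$, with $g$ standard Gaussian in $H$. Write $g=\xi e+g'$, where $g'\perp e$ is independent of $\xi$. For large $C$,

$$\mathbb P(\gamma-2\le\xi\le\gamma-1)\ge(2\pi)^{-1/2}e^{-(\gamma-1)^2/2}\ge100/D.$$

Condition on such a value of $\xi$. We claim that $N(g)\ge\Gamma(Q)-O(1)$ with probability at least $3/4$, uniformly in $Q$.

For $q=\infty$ this follows from $N(g)\ge\xi$. For $2\le q<\infty$, we use the symmetry of $g'$ and the scalar inequality $|s+t|^q+|s-t|^q\ge2|s|^q+2|t|^q$. They give

$$\mathbb E\,[N(g)^q\mid\xi]\ge\xi^q+\mathbb EN(g')^q.$$

Minkowski's inequality gives $(\mathbb EN(g')^q)^{1/q}\ge a(Q)-c_q^{1/q}$. The conditional $L^q$ norm of $N(g)$ is therefore at least $\Gamma(Q)-2-c_q^{1/q}$. Since $N$ is 1-Lipschitz, (G1) proves the claim.

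By Chebyshev's inequality, $\|g\|_2^2\le\gamma^2+n+3\sqrt n=(1+o(1))n$ with conditional probability at least $3/4$. So each noise feature independently satisfies

$$\sqrt n\,N(x_i)\ge(1-\eta/2)\Gamma(Q)$$

with probability at least $50/D$. As $d\ge n^4$, the expected number of such features is at least $50(d-k)/D\ge25(K+n^3)$. By Chernoff's bound, their number is at most $K$ with probability at most $e^{-3n^3}$.

Take a union bound over a $1/n$-net of $\mathcal Q$ in the norm $|\cdot|$, with at most $(3n)^{nL}=e^{o(n^3)}$ points. Passing from $Q$ to a nearest net point changes $\sqrt n\,N(x_i)$ by at most $n^{-1/2}$, and $\Gamma(Q)$ by at most $h/n$. Both changes are $o(1)$, whereas $\Gamma(Q)\ge\gamma\to\infty$. ∎

## Appendix B. Proof of Lemma 5

Write $x_j=g^{(j)}/\|g^{(j)}\|_2$ for $j\notin S$, with $g^{(j)}$ standard Gaussian in $H$. Since $\log d=o(n)$, w.h.p. all these norms are at least $(1-o(1))\sqrt n$. Given $X_S$, the vector $R^Tg^{(j)}$ has covariance at most $\|R\|_{\rm op}^2I_L$. By (G2) and a union bound, it suffices to prove that, for $g\in\mathbb R^L$ and every fixed $\eta>0$,

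$$\mathbb P\big(\|g\|_q>(1+\eta)h\sqrt{\rho_p}\big)=o(1/d).\tag{B.1}$$

For $p=1$, the probability is at most $Ld^{-(1+\eta)^2}$, and $\log L=o(\log d)$. For $p=2$, we have $h\sqrt{\rho_2}=\sqrt L+\sqrt{2\log d}$, and (G1) applies.

Let $2<q<\infty$. We use the usual truncation for sums with stretched exponential tails. Put $s=\log L$ and $U=h^q+(2\log d)^{q/2}=(h\sqrt{\rho_p})^q$. By Hoeffding's inequality, with probability at least $1-d^{-2}$,

$$\sum_l|g_l|^q\mathbf 1_{|g_l|\le s}\le h^q+s^q\sqrt{L\log d}=h^q+o(U).$$

The last step uses $\sqrt{L\log d}\le U^{1/2+1/q}$, $s\le\log U$ and $q>2$.

Fix $\beta\in(0,1)$ with $(1-\beta)(1+\eta)>1$. For large $L$,

$$\mathbb E\exp\Big(\tfrac{1-\beta}2\,g_1^2\mathbf 1_{|g_1|>s}\Big)\le1+\beta^{-1/2}e^{-\beta s^2/2}\le1+1/L.$$

By Markov's inequality, $\sum_lg_l^2\mathbf 1_{|g_l|>s}\le2(1+\eta)\log d$, except with probability $e\,d^{-(1-\beta)(1+\eta)}=o(1/d)$. On these two events,

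$$\|g\|_q^q\le h^q+o(U)+\big(2(1+\eta)\log d\big)^{q/2}\le(1+\eta)^qU,$$

which proves (B.1). ∎
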